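\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Wasserstein Rates for Subordinated
Fractional Brownian Motions on the Flat Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Wu on the rate at which the empirical
measure of a subordinated fractional Brownian motion on the flat torus approaches the
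uniform distribution in $\W_p$, $p\ge1$. The moments to be estimated are bounded by a
diagonal entry of a power of a nonnegative matrix, and one explicit weight bounds this
entry for all moments and all dimensions at once. The assumption on the L\'evy measure
turns out to be unnecessary. The same estimate yields matching lower bounds for every
Hurst index, and time-discretized upper bounds for every $p$.
\end{abstract}

\section{Introduction and main results}

Write $\T^d=\R^d/\Z^d$ for the flat torus, $\rho(x,y)=\min_{k\in\Z^d}|x-y-k|$ for its
distance, $\mathscr P$ for the set of its Borel probability measures and
$\m\in\mathscr P$ for the uniform one. For $p>0$, the Wasserstein distance on
$\mathscr P$ is
\[
\W_p(\mu,\mu')=\inf_{\pi}\Big(\int\rho(x,y)^p\,\pi(\dd x,\dd y)\Big)^{\min\{1,1/p\}},
\]
where $\pi$ runs over the couplings of $\mu$ and $\mu'$. Li and Wu \cite{LW} estimated
the distance between $\m$ and the empirical measure of a subordinated fractional
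Brownian motion. Our aim is to prove their estimates by a much shorter argument. We
first describe the process.

A fractional Brownian motion (fBM) $X^H$ with Hurst index $H\in(0,1)$ is a continuous
centered Gaussian process in $\R^d$ whose coordinates are independent, each with
covariance $\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$.

Let $\mathbf B$ be the set of nonzero Bernstein functions vanishing at the origin, that
is, of nonzero functions
\[
B(\lambda)=b\lambda+\int_0^\infty(1-e^{-\lambda y})\,\nu(\dd y),\quad\lambda\ge0,
\]
where $b\ge0$ and the L\'evy measure $\nu$ integrates $\min\{1,y\}$. Each
$B\in\mathbf B$ determines a subordinator $S^B$, a nondecreasing L\'evy process started
at $0$, through
\begin{equation}\label{LT}
\E e^{-\lambda S^B_t}=e^{-tB(\lambda)},\quad t,\lambda\ge0;
\end{equation}
see \cite[Chapter III]{Bertoin}. As in \cite{LW}, for $\alpha\in[0,1]$ we set
\[
\mathbf B^\alpha=\Big\{B\in\mathbf B:\liminf_{\lambda\to\infty}
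\frac{B(\lambda)}{\lambda^{\alpha}}>0\Big\},\qquad
\mathbf B_\alpha=\Big\{B\in\mathbf B:\limsup_{\lambda\to\infty}
\frac{B(\lambda)}{\lambda^{\alpha}}<\infty\Big\}.
\]

Taking $S^B$ independent of $X^H$, we obtain the subordinated fractional Brownian motion
(sfBM) $X^{B,H}_t=X^H_{S^B_t}$. We use the same symbol for its projection to $\T^d$,
whose empirical measures are
\[
\mu^{B,H}_t=\frac1t\int_0^t\delta_{X^{B,H}_s}\,\dd s\in\mathscr P,\quad t>0.
\]

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on
$d,p,H,\alpha$ and $B$. For $\gamma\ge0$ and $t>1$, put
\[
R_\gamma(t)=\begin{cases}
t^{-1/2},& d<2+\gamma,\\
(t^{-1}\log t)^{1/2},& d=2+\gamma,\\
t^{-1/(d-\gamma)},& d>2+\gamma.
\end{cases}
\]
The main result is the following upper bound.

\begin{thm}[Upper bound estimates]\label{upper}
Let $H\in(0,1)$, $\alpha\in[0,1]$ and $B\in\mathbf B^\alpha$. For every $p\ge1$ and all
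large $t$,
\[
\E\big[\W_p(\mu_t^{B,H},\m)\big]\le
\Big(\E\big[\W_p^p(\mu_t^{B,H},\m)\big]\Big)^{1/p}\lesssim R_{\alpha/H}(t).
\]
\end{thm}

\begin{rem}
This contains \cite[Theorem 1.1]{LW}. For $H=1/2$ the hypotheses are the same. For
$H\ne1/2$, it is assumed there that $\nu(\dd y)\ge cy^{-1-\alpha}\,\dd y$ with $c>0$ and
$\alpha\in(0,1)$. Then
$B(\lambda)\ge c\lambda^\alpha\int_0^\infty(1-e^{-y})y^{-1-\alpha}\,\dd y$, so
$B\in\mathbf B^\alpha$. Theorem \ref{upper} also allows
$B(\lambda)=(1+\lambda)^\alpha-1$, which violates that assumption, and
$B(\lambda)=\lambda$, which is the case of the fBM treated in \cite{HMT}.
\end{rem}

The estimate behind Theorem \ref{upper} also serves to show that the rate is optimal.

\begin{thm}[Lower bound estimates]\label{lower}
Let $H\in(0,1)$, $\alpha\in[0,1]$ and $B\in\mathbf B_\alpha$.
\begin{itemize}
\item[\textnormal{(1)}] For every $p\ge1$ and all large $t$,
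\[
\E\big[\W_p(\mu_t^{B,H},\m)\big]\gtrsim R_{\alpha/H}(t).
\]
\item[\textnormal{(2)}] If $d>\alpha/H$, then for every $p>0$ and all large $t$,
\[
\E\big[\W_p(\mu_t^{B,H},\m)\big]\gtrsim t^{-\frac{\min\{1,p\}}{d-\alpha/H}}.
\]
\end{itemize}
\end{thm}

\begin{rem}
This contains \cite[Theorem 1.3]{LW}, where (1) is obtained for $H=1/2$ and
$B\in\mathbf B_\alpha\cap\mathbf B^\alpha$. In fact, Proposition \ref{exact} below gives
the exact order of $\E[\W_p(\mu_t^{B,H},\m)]$, $p\ge1$, for every $H\in(0,1)$ and every
$B\in\mathbf B$.
\end{rem}

The proof carries over to the process sampled with step $\tau$, whose empirical measures
are
\[
\mu_{\tau,t}^{B,H}=\frac1{\lfloor t/\tau\rfloor}
\sum_{k=1}^{\lfloor t/\tau\rfloor}\delta_{X^{B,H}_{k\tau}},\quad t\ge\tau>0.
\]

\begin{thm}\label{discrete}
Let $H\in(0,1)$, $\alpha\in[0,1]$ and $B\in\mathbf B^\alpha$. For every $p\ge1$, all
large $t$ and all $\tau\in(0,1]$,
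\[
\Big(\E\big[\W_p^p(\mu_{\tau,t}^{B,H},\m)\big]\Big)^{1/p}
\lesssim R_{\alpha/H}(t)+R_0(t/\tau).
\]
\end{thm}

For $p=2$ and $\tau\asymp t^{-\beta}$, this gives \cite[Theorem 1.5]{LW}. (The exponent
$d-\alpha/H$ in the last line of that statement should read $1/(d-\alpha/H)$, as in its
proof. When $\alpha=0$ and $d=2$, two of its lines overlap, and we obtain the one with
the logarithm.) The case $p>2$ is anticipated without proof in \cite[Remark 5.3]{LW}.

The closest earlier works are \cite{LW} and the paper of Huesmann, Mattesini and Trevisan
\cite{HMT} on which it builds. Both follow the PDE method of Ambrosio, Stra and Trevisan
\cite{AST}: they bound $\W_p$ by a negative Sobolev norm of a smoothed empirical measure,
expand the even moments of this norm in Fourier series, and apply the local
nondeterminism of the fBM. We keep this reduction. Most of the work in \cite{LW} lies in
the two steps that come after it, and we replace both.
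\begin{itemize}
\item The resulting sum over $p$ frequencies is estimated in
\cite[Proposition 3.5]{LW} by an iterated Young inequality, an analysis of exponents in
six cases, and an induction for the terms in which a partial sum of frequencies vanishes.
We read the whole sum as a matrix entry $Q^p(0,0)$ and check one inequality
$Qw\le\Lambda w$ (Lemma \ref{weight}). Testing a nonnegative matrix against a positive
vector is the classical Schur test. The new point is that a single explicit $w$ gives the
sharp order in every dimension, including the critical one.
\item The subordinator is handled in \cite[Lemma 3.1 and Appendix]{LW} by a bound on
$\E\exp(-\lambda(S_s^B)^{2H})$ for each $s$, derived from Dynkin's formula, a convexity
lemma and a differential inequality. Only the integral in $s$ is needed, and it can be
read off from \eqref{LT} (Lemma \ref{sub}). This is why the condition on $\nu$
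disappears.
\end{itemize}

For Markov processes there is another route to all $p\ge1$, through Bernstein-type
deviation inequalities. It is due to Wang, Wu and Zhu \cite{WWZ} for diffusions, and was
extended by Schilling and Wu \cite{SW} to fractional powers of their generators. It works
on compact manifolds, but it rests on Dirichlet forms and does not cover $H\ne1/2$. It
also needs separate estimates in several ranges of the dimension.

Section 2 collects the standard tools for the upper bound, with their proofs. Theorems
\ref{upper}, \ref{lower} and \ref{discrete} are proved in Sections 3, 4 and 5. No result
of \cite{LW} or \cite{HMT} is used.

\section{Preparations}

From now on $H\in(0,1)$ and $B\in\mathbf B$ are fixed. We write $S$, $X$, $\mu_t$ for
$S^B$, $X^{B,H}$, $\mu_t^{B,H}$, and $\|\cdot\|_p$ for the norm of $L^p(\m)$. Sums over
frequencies run in $\Z^d$. Define
\begin{equation}\label{gV}
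g(r)=\frac1{B(r^{1/H})},\qquad
V(N)=\sum_{0<|\xi|\le N}\frac{g(|\xi|)}{|\xi|^2},\qquad r,N\ge1.
\end{equation}
The function $g$ is positive and nonincreasing. With
$V_\gamma(N)=\sum_{0<|\xi|\le N}|\xi|^{-2-\gamma}$, we have $V\lesssim V_{\alpha/H}$ if
$B\in\mathbf B^\alpha$, and $V\gtrsim V_{\alpha/H}$ if $B\in\mathbf B_\alpha$. For
$N\ge2$, the sum $V_\gamma(N)$ has order $1$, $\log N$ or $N^{d-2-\gamma}$ according as
$d$ is less than, equal to or greater than $2+\gamma$. Hence, for large $t$,
\begin{equation}\label{choice}
N^2V_\gamma(N)\asymp t\quad\text{when }N=1/R_\gamma(t).
\end{equation}
This is the only place where the three regimes are distinguished.

We smooth measures by cutting off high frequencies, a familiar device (see e.g.\
\cite{Borda}). Fix an even $\psi\in C_c^\infty(\R^d)$ that is positive on $\{|x|<1/2\}$,
vanishes elsewhere and satisfies $\int\psi^2=1$. Then $\hat\psi^2$ is a rapidly
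decreasing probability density. Let $Z$ be a random vector with this density, and set
\[
\chi(\xi)=\E e^{-2\pi\ii\ip\xi Z}=(\psi*\psi)(\xi)\in[0,1].
\]
The continuous function $\chi$ is positive exactly on $\{|\xi|<1\}$. For
$\mu\in\mathscr P$ and $N\ge1$, let $\mu^N$ be the law on $\T^d$ of $Y+Z/N$, where $Y$
has law $\mu$ and is independent of $Z$. Write
$\hat\mu(\xi)=\int e^{-2\pi\ii\ip\xi x}\mu(\dd x)$. Comparing Fourier coefficients, we
see that $\mu^N=(1-\Delta u)\m$ for the real trigonometric polynomial
\begin{equation}\label{u}
u(x)=u_{\mu,N}(x)=\sum_{0<|\xi|\le N}
\frac{\chi(\xi/N)\hat\mu(\xi)}{4\pi^2|\xi|^2}\,e^{2\pi\ii\ip\xi x}.
\end{equation}

The first lemma is Ledoux's inequality \cite[Theorem 2]{Ledoux} combined with this
smoothing.

\begin{lem}\label{transport}
For $\mu\in\mathscr P$, $N\ge1$ and $p\ge1$,
\[
\W_p(\mu,\m)\lesssim N^{-1}+\|\nabla u_{\mu,N}\|_p.
\]
\end{lem}

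\begin{proof}
The coupling $(Y,Y+Z/N)$ gives $\W_p(\mu,\mu^N)\lesssim1/N$. The densities
$h_s=1-s\Delta u\ge1-s$, $s\in[0,1]$, join $\m$ to $\mu^N$. For $s<1$, the field
$v_s=\nabla u/h_s$ is smooth and $\partial_sh_s+\operatorname{div}(h_sv_s)=0$, so its
flow carries $\m$ to $h_s\m$. By Minkowski's inequality,
\[
\W_p(\m,\mu^N)\le\int_0^1\Big(\int|v_s|^ph_s\,\dd\m\Big)^{1/p}\dd s
\le\|\nabla u\|_p\int_0^1(1-s)^{\frac1p-1}\,\dd s=p\|\nabla u\|_p.\qedhere
\]
\end{proof}

The second lemma is the local nondeterminism of the fBM, which goes back to Berman
\cite{Berman} and Pitt \cite{Pitt}. We recall the usual Fourier proof.

\begin{lem}\label{LND}
For each $n\in\N$ there is $c=c(n,H)>0$ such that, for $0\le r_1\le\dots\le r_{n+1}$ and
$\eta_1,\dots,\eta_n\in\R^d$,
\[
0\le\E\exp\Big(2\pi\ii\sum_{j=1}^n\ip{\eta_j}{X^H_{r_{j+1}}-X^H_{r_j}}\Big)
\le\prod_{j=1}^n\exp\big(-c|\eta_j|^2(r_{j+1}-r_j)^{2H}\big).
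\]
\end{lem}

\begin{proof}
The coordinates are independent, so we may take $d=1$. Put
$h=\sum_j\eta_j1_{(r_j,r_{j+1}]}$. The expectation equals $e^{-2\pi^2\sigma^2}$, where
the variance of the sum is
\[
\sigma^2=c_H\int_\R|\hat h(\omega)|^2|\omega|^{1-2H}\,\dd\omega,\qquad c_H>0.
\]
(This formula follows from scaling for one interval, and from polarization in general.)
Fix $\varphi\in C_c^\infty((0,1))$ with $\int\varphi=1$. If $l=r_{j+1}-r_j>0$, then
$\eta_j=\int h(x)\,l^{-1}\varphi((x-r_j)/l)\,\dd x$. By Plancherel's identity and the
Cauchy--Schwarz inequality,
\[
\eta_j^2\le\frac{\sigma^2}{c_H}\int_\R|\hat\varphi(l\omega)|^2|\omega|^{2H-1}\,\dd\omega
=C_H\,\sigma^2l^{-2H},
\]
where $C_H<\infty$ because $H>0$. Thus
$\sum_j\eta_j^2(r_{j+1}-r_j)^{2H}\le nC_H\sigma^2$.
\end{proof}

\section{Upper bounds}

In view of Lemma \ref{transport}, we have to estimate the moments of
$\nabla u_{\mu_t,N}$. All we need about the subordinator is the following variant of the
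classical bound on its renewal function (cf.\ \cite[Chapter III, Proposition 1]{Bertoin}).

\begin{lem}\label{sub}
For each $c>0$ there is $C=C(c,H)$ such that
\[
\int_0^\infty\E\exp(-cr^2S_s^{2H})\,\dd s\le Cg(r),\quad r\ge1.
\]
\end{lem}

\begin{proof}
For $x\ge0$ we have $e^{-cx^{2H}}\le C_1(1+x)^{-2}=C_1\int_0^\infty ye^{-y}e^{-xy}\,\dd y$.
Taking $x=r^{1/H}S_s$ and using \eqref{LT}, we get
\begin{equation}\label{mix}
\E\exp(-cr^2S_s^{2H})\le C_1\int_0^\infty ye^{-y}e^{-sB(yr^{1/H})}\,\dd y.
\end{equation}
Since $B$ is increasing and concave with $B(0)=0$, we have
$B(yr^{1/H})\ge\min\{1,y\}/g(r)$. So the integral of \eqref{mix} in $s$ is at most
$C_1g(r)\int_0^\infty\max\{1,y\}e^{-y}\,\dd y$.
\end{proof}

The next lemma is the main step. Given $N\ge1$ and $t>0$, put
\[
a(\xi)=\begin{cases}1/|\xi|,&0<|\xi|\le N,\\0,&\text{otherwise},\end{cases}
\qquad g(0)=t,
\]
and consider the nonnegative matrix
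\[
Q(\eta,\zeta)=a(\zeta-\eta)\,g(|\zeta|),\quad\eta,\zeta\in\Z^d.
\]

\begin{lem}\label{weight}
For every $p\in\N$,
\[
Q^p(0,0)\le\Lambda^p,\quad\text{where }\Lambda=\frac tN+4NV(N).
\]
This holds for any positive nonincreasing function $g$ on $[1,\infty)$, with $V$ defined
from $g$ as in \eqref{gV}.
\end{lem}

\begin{proof}
Let $w(\zeta)=a(\zeta)+1/N$. It suffices to show that $Qw\le\Lambda w$, since then
\[
Q^p(0,0)w(0)\le(Q^pw)(0)\le\Lambda^pw(0).
\]
In the sum $(Qw)(\eta)=\sum_\zeta a(\zeta-\eta)g(|\zeta|)w(\zeta)$, the term $\zeta=0$
equals $ta(\eta)/N$. In any other nonzero term, the number
$r=\min\{|\zeta|,|\zeta-\eta|\}$ lies in $[1,N]$, and the three factors are at most
$1/r$, $g(r)$ and $2/r$. Such a term is therefore at most
\[
\frac{2g(r)}{r^2}\le2a(\zeta)^2g(|\zeta|)+2a(\zeta-\eta)^2g(|\zeta-\eta|).
\]
Summing over $\zeta$ gives $(Qw)(\eta)\le\frac tNa(\eta)+4V(N)\le\Lambda w(\eta)$.
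\end{proof}

\begin{prp}\label{moment}
For all $p\ge1$, $t>0$ and $N\ge1$, the function $u=u_{\mu_t,N}$ satisfies
\[
\big(\E\|\nabla u\|_p^p\big)^{1/p}\lesssim\frac1N+\frac{NV(N)}t.
\]
\end{prp}

\begin{proof}
By H\"older's inequality we may assume that $p$ is an even integer, and it is enough to
treat one partial derivative $\partial_ku$. By \eqref{u}, its Fourier coefficient at
$\xi$ is $\hat\mu_t(\xi)=\frac1t\int_0^te^{-2\pi\ii\ip\xi{X_s}}\,\dd s$ times a
deterministic number of modulus at most $a(\xi)$. Expanding $(\partial_ku)^p$ and
integrating over $\T^d$, we obtain
\begin{equation}\label{expand}
\E\|\partial_ku\|_p^p\le\frac1{t^p}\int_{[0,t]^p}F(s)\,\dd s,
\end{equation}
where $F$ is the finite sum
\[
F(s)=\sum_{\xi_1+\dots+\xi_p=0}a(\xi_1)\cdots a(\xi_p)\,
\Big|\E\exp\Big(-2\pi\ii\sum_{j=1}^p\ip{\xi_j}{X_{s_j}}\Big)\Big|.
\]
As $F$ is nonnegative and symmetric, we may restrict the integral to
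$s_1\le\dots\le s_p$ at the cost of a factor $p!$. Put $\eta_j=\xi_1+\dots+\xi_j$, so
that $\eta_0=\eta_p=0$ and
\[
-\sum_{j=1}^p\ip{\xi_j}{X_{s_j}}=\sum_{j=1}^{p-1}\ip{\eta_j}{X_{s_{j+1}}-X_{s_j}}.
\]
Apply Lemma \ref{LND} conditionally on $S$, with $r_j=S_{s_j}$. Since $S$ has independent
and stationary increments, this gives
\begin{equation}\label{F}
F(s)\le\sum_{\eta_1,\dots,\eta_{p-1}}\ \prod_{j=1}^pa(\eta_j-\eta_{j-1})
\prod_{j=1}^{p-1}\E\exp\big(-c|\eta_j|^2S_{s_{j+1}-s_j}^{2H}\big).
\end{equation}
Now integrate $s_1$ and each gap $s_{j+1}-s_j$ over $[0,t]$. The $j$-th gap contributes
at most a constant times $g(|\eta_j|)$: by Lemma \ref{sub} if $\eta_j\ne0$, and because
$g(0)=t$ if $\eta_j=0$. The variable $s_1$ contributes $t=g(|\eta_p|)$. Hence, by Lemma
\ref{weight},
\[
\E\|\partial_ku\|_p^p\lesssim\frac1{t^p}\sum_{\eta_1,\dots,\eta_{p-1}}\
\prod_{j=1}^pQ(\eta_{j-1},\eta_j)=\frac{Q^p(0,0)}{t^p}
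\le\Big(\frac1N+\frac{4NV(N)}t\Big)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Lemma \ref{transport} and Proposition \ref{moment} give
\begin{equation}\label{master}
\big(\E[\W_p^p(\mu_t,\m)]\big)^{1/p}\lesssim\frac1N\Big(1+\frac{N^2V(N)}t\Big),
\quad N\ge1,\ t>0.
\end{equation}
Take $N=1/R_{\alpha/H}(t)$. Then $N^2V(N)\lesssim N^2V_{\alpha/H}(N)\lesssim t$ by
\eqref{choice}, so the right side is at most a constant times $R_{\alpha/H}(t)$.
\end{proof}

\section{Lower bounds}

Both parts of Theorem \ref{lower} use the following consequence of \eqref{LT}:
\begin{equation}\label{small}
\E\min\{1,r^{1/H}S_s\}\le2\,\E\big[1-e^{-r^{1/H}S_s}\big]\le\frac{2s}{g(r)},
\quad r\ge1,\ s\ge0.
\end{equation}

\subsection{Proof of Theorem \ref{lower}(1)}

As in \cite{AST,HMT,LW}, we test against a Lipschitz truncation of $u$. We use the
following classical facts; see \cite[Chapter I]{Stein} and \cite{Hajlasz}. If
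$u\in C^1(\T^d)$ and $G$ is the Hardy--Littlewood maximal function of $|\nabla u|$, then
\begin{equation}\label{max}
|\nabla u|\le G,\qquad\|G\|_4\lesssim\|\nabla u\|_4,\qquad
|u(x)-u(y)|\lesssim\rho(x,y)\big(G(x)+G(y)\big).
\end{equation}

\begin{lem}\label{trunc}
For $\mu\in\mathscr P$, $N\ge1$ and $\kappa>0$, the function $u=u_{\mu,N}$ satisfies
\[
\|\nabla u\|_2^2\lesssim\kappa\,\W_1(\mu,\m)+\kappa^{-2}\|\nabla u\|_4^4.
\]
\end{lem}

\begin{proof}
By \eqref{max}, the restriction of $u$ to $\{G\le\kappa\}$ is $C\kappa$-Lipschitz with
$C=C(d)$. Extend it to a $C\kappa$-Lipschitz function $f$ on $\T^d$. Then
$\nabla f=\nabla u$ almost everywhere on $\{G\le\kappa\}$, and an integration by parts
gives
\[
\|\nabla u\|_2^2=\int f\,\dd(\mu^N-\m)
+\int_{\{G>\kappa\}}\ip{\nabla u}{\nabla u-\nabla f}\,\dd\m.
\]
The first term is at most $C\kappa\W_1(\mu^N,\m)$, and $\W_1(\mu^N,\m)\le\W_1(\mu,\m)$
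because we can add $Z/N$ to both coordinates of a coupling. The second term is at most
$(1+C)\int_{\{G>\kappa\}}G^2\,\dd\m\le(1+C)\kappa^{-2}\|G\|_4^4$.
\end{proof}

\begin{lem}\label{second}
For $t\ge g(1)$ and $N\ge2$, we have $\E\|\nabla u_{\mu_t,N}\|_2^2\gtrsim V(N/2)/t$.
\end{lem}

\begin{proof}
Let $\xi\ne0$. For $s\le g(|\xi|)/4$ we have $s\le t/4$, and \eqref{small} shows that
$|\xi|^{1/H}S_s\le1$ with probability at least $1/2$. Conditioning on $S$, we find
\[
\E|\hat\mu_t(\xi)|^2=\frac2{t^2}\int_0^t(t-s)\,
\E\exp\big(-2\pi^2|\xi|^2S_s^{2H}\big)\,\dd s\gtrsim\frac{g(|\xi|)}t.
\]
Since $\chi(\xi/N)\gtrsim1$ for $|\xi|\le N/2$, the claim follows from \eqref{u} and
Parseval's identity.
\end{proof}

These two lemmas show that \eqref{master} is sharp for every $B\in\mathbf B$.

\begin{prp}\label{exact}
For $t>V(1)$, let $N_t$ be the smallest $N\in\{1,2,4,\dots\}$ with $N^2V(N)\ge t$. Then,
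for every $p\ge1$,
\[
\E[\W_p(\mu_t,\m)]\asymp1/N_t.
\]
\end{prp}

\begin{proof}
Let $N=N_t$ and $u=u_{\mu_t,N}$. Note that $N\ge2$ and $t\ge g(1)$. The summand in
\eqref{gV} decreases with $|\xi|$, so its average over $\{0<|\xi|\le N\}$ is at most its
average over $\{0<|\xi|\le N/2\}$. Thus $V(N)\lesssim V(N/2)$, and by the minimality of
$N$,
\begin{equation}\label{Nt}
t\le N^2V(N)\lesssim N^2V(N/2)<4t.
\end{equation}
The upper bound now follows from \eqref{master}. Moreover, Lemma \ref{second} and
Proposition \ref{moment} give $\E\|\nabla u\|_2^2\gtrsim N^{-2}$ and
$\E\|\nabla u\|_4^4\lesssim N^{-4}$. Lemma \ref{trunc} with $\kappa=K/N$ yields
\[
N^{-2}\lesssim KN^{-1}\,\E[\W_1(\mu_t,\m)]+K^{-2}N^{-2},
\]
uniformly in $K>0$. For a large constant $K$, the last term is absorbed by the left side.
Hence $\E[\W_p(\mu_t,\m)]\ge\E[\W_1(\mu_t,\m)]\gtrsim1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(1)]
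Put $\gamma=\alpha/H$ and $M=1/R_\gamma(t)$. By Proposition \ref{exact} it suffices to
show that $N_t\lesssim M$, and we may assume $N_t\ge M$. Since $B\in\mathbf B_\alpha$,
\eqref{Nt} and \eqref{choice} give
\[
N_t^2V_\gamma(M)\le N_t^2V_\gamma(N_t)\lesssim N_t^2V(N_t)\lesssim t
\lesssim M^2V_\gamma(M).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{lower}(2)}

The idea, taken from \cite{WW,LW}, is that most of the mass of $\mu_t$ lies near a finite
sample of the path.

\begin{proof}[Proof of Theorem \ref{lower}(2)]
Since $\W_p\ge\W_1$ for $p\ge1$, we may assume $p\le1$. Put $\gamma=\alpha/H$. For
$n\in\N$, let
\[
\varepsilon=\tfrac12(2n)^{-1/d},\qquad A=\{X_{kt/n}:0\le k<n\},\qquad
f=\min\{1,\rho(\cdot,A)/\varepsilon\}^p.
\]
We have $\m(f<1)\le n(2\varepsilon)^d=1/2$ and
$|f(x)-f(y)|\le\varepsilon^{-p}\rho(x,y)^p$. Therefore
\begin{equation}\label{cover}
\varepsilon^{-p}\,\W_p(\mu_t,\m)\ge\int f\,\dd(\m-\mu_t)
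\ge\frac12-\frac1t\int_0^tf(X_s)\,\dd s.
\end{equation}
Write $s\in[0,t]$ as $kt/n+h$ with $0\le k<n$ and $0\le h\le t/n$. In $\R^d$, the
increment $X_s-X_{kt/n}$ has the law of $(S_h)^HX_1^H$. Jensen's inequality, the bound
$\min\{1,xy\}\le(1+x)\min\{1,y\}$ and \eqref{small} give
\[
\big(\E f(X_s)\big)^{\frac1{pH}}
\le\E\min\big\{1,|X_1^H|^{1/H}\varepsilon^{-1/H}S_h\big\}
\lesssim\frac tn\,B(\varepsilon^{-1/H})\lesssim t\,n^{-1+\gamma/d},
\]
where the last step uses $B\in\mathbf B_\alpha$. Take
$n=\lceil(Kt)^{d/(d-\gamma)}\rceil$, so that $t\,n^{-1+\gamma/d}\le1/K$. For a large
constant $K$ we get $\E f(X_s)\le1/4$ for all $s\in[0,t]$. By \eqref{cover},
$\E[\W_p(\mu_t,\m)]\ge\varepsilon^p/4\gtrsim t^{-p/(d-\gamma)}$.
\end{proof}

\section{The time-discretized case: proof of Theorem \ref{discrete}}

Sampling with step $\tau$ only changes $g$ into $g+\tau$, which is still nonincreasing.

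\begin{proof}[Proof of Theorem \ref{discrete}]
Let $n=\lfloor t/\tau\rfloor$, $T=n\tau\in[t/2,t]$ and
$\ell=\tau\sum_{k=1}^n\delta_{k\tau}$, so that
$\mu_{\tau,t}^{B,H}=\frac1T\int\delta_{X_s}\,\ell(\dd s)$. For the function $u$ attached
to this measure by \eqref{u}, and for even $p$, inequality \eqref{expand} holds with
right side $T^{-p}\int F\,\dd\ell^{\otimes p}$. As $F$ is nonnegative and symmetric, the
integral is at most $p!$ times the integral over $s_1\le\dots\le s_p$, ties included, and
there \eqref{F} applies.

The variable $s_1$ contributes $T$. Each gap lies in $\{0,\tau,\dots,(n-1)\tau\}$, so the
$j$-th gap contributes at most $T$ if $\eta_j=0$. If $\eta_j\ne0$, we use \eqref{mix} and
the inequality $\tau\sum_{k\ge0}e^{-k\tau z}\le\tau+1/z$ for $z>0$. As in Lemma
\ref{sub}, the gap then contributes at most
\[
\tau\sum_{k\ge0}\E\exp\big(-c|\eta_j|^2S_{k\tau}^{2H}\big)\lesssim\tau+g(|\eta_j|).
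\]
Apply Lemma \ref{weight} with $T$ in place of $t$ and with $g+\tau$ in place of $g$ on
$[1,\infty)$. Together with Lemma \ref{transport}, this gives
\[
\Big(\E\big[\W_p^p(\mu_{\tau,t}^{B,H},\m)\big]\Big)^{1/p}
\lesssim\frac1N\Big(1+\frac{N^2V_{\alpha/H}(N)}t+\frac{N^2V_0(N)}{t/\tau}\Big),
\quad N\ge1,
\]
first for even $p$ and then, by H\"older's inequality, for all $p\ge1$. Take
$1/N=\max\{R_{\alpha/H}(t),R_0(t/\tau)\}$. Since $N^2V_\gamma(N)$ increases with $N$ and
$t/\tau\ge t$, both fractions in the bracket are bounded, by \eqref{choice}.
\end{proof}

\end{document}
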